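# CONTINUOUS RELAXATION AND ITS STOPPING CRITERIA

Claude

*Autonomous unpublished manuscript*

### Conditions for Completeness

> Machines take me by surprise with great frequency.
>
> A. M. Turing, 1950

## 1. MOTIVATION

A relaxation process is defined by a limit, but in practice it is stopped, and the most certain label is read off at each node. Zucker, Leclerc and Mohammed [1] gave conditions under which this local maxima selection is safe. Their theorem holds for a whole family of updating rules, in which a Norm gathers the evidence from each neighbour and a Mean combines the neighbours.

The conditions are far from necessary, since every neighbour must separately favour the leading label. Can they be completed? That is, is there a test that never stops a run wrongly, and that eventually stops every run converging to an unambiguous labeling?

We answer this question for finite networks with positive compatibilities, the power means of real order, and the $\ell^t$ norms. Exactly one rule in this family always has such a test: the geometric mean with the maximum norm. For every other rule there is a fixed network, with at most two labels per node, on which no algorithm can serve, even if it may fail to stop on a null set of initial labelings. The non-maximal labels can carry out an arbitrary computation while their certainties tend to zero, and overturn the maxima if it halts.

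Symmetric compatibilities remove the difficulty for the classical rule (arithmetic mean, $\ell^1$ norm), apart from a null set. They do not remove it for any other rule in the family whose mean is not geometric.

Earlier work bears on both sides of the question. Strictly consistent labelings are local attractors [3, 4], so runs that approach them are easy to stop. Our counterexamples therefore use exactly tuned compatibilities, whose supports tie in the limit. Arguments by linear instability, as in [5], do not exclude such limits.

On the negative side, Andrade, Frongillo and Piliouras [6] simulated Turing machines by replicator dynamics, the continuous-time analogue of the classical rule. They left the case of discrete multiplicative updates open. Hirota [7] obtained a continuous-time simulation from whole boxes of initial states. The simulation below uses the discrete iteration itself, and all of its runs converge, whether or not the machine halts. This last property is what a theorem about stopping requires.

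## 2. BACKGROUND

Consider a finite undirected network without loops or isolated nodes. Node $i$ has neighbours $J_i$, a finite label set $\Lambda_i$, and positive certainties $p_i(\lambda)$ that sum to 1. The compatibilities $r_{ij}(\lambda,\mu)$ lie in $(0,1]$. They are *symmetric* if $r_{ij}(\lambda,\mu)=r_{ji}(\mu,\lambda)$. Following [1, 2], the certainties are updated by

$$p_i^{k+1}(\lambda)=\frac{p_i^k(\lambda)Q_i^k(\lambda)}{\sum_\eta p_i^k(\eta)Q_i^k(\eta)},\qquad 
Q_i^k(\lambda)=\operatorname*{Mean}_{j\in J_i}\ \operatorname*{Norm}_{\mu\in\Lambda_j}\ r_{ij}(\lambda,\mu)\,p_j^k(\mu). \tag{1}$$

In the *rule* $(s,t)$, Norm is the $\ell^t$ norm, with $1\le t\le\infty$. Mean is the power mean $\phi^{-1}\big(\frac1d\sum_{j=1}^d\phi(x_j)\big)$ of order $s\in\mathbb R$, where $\phi(x)=x^s/s$, or $\phi=\log$ if $s=0$. We call $(1,1)$ the *sum rule* and $(0,\infty)$ the *max-product rule*.

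A *process* consists of a rule, a network, and its compatibilities. Multiplying all compatibilities by one constant does not change the iteration, so our constructions may ignore the upper bound 1.

## 3. STOPPING CRITERIA AND THE STOPPING THEOREM

A *stopping criterion* for a process is any algorithm that reads digits of the initial certainties and either runs forever or halts and names one label at each node. We shall say that

(i) a run is *decisive* if it converges to an unambiguous labeling;

(ii) a criterion is *sound* if the labels it names are always the maximal ones at all sufficiently late iterations;

(iii) a criterion is *complete* if it halts on every decisive run, and *almost complete* if it does so outside a Lebesgue-null set of initial labelings.

Two particular tests will be needed. Each requires a unique maximal label $m_i$ at every node, together with an inequality for every $i$ and every $n_i\ne m_i$:

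$$\prod_{j\in J_i} r_{ij}(m_i,m_j)\,p_j^k(m_j)>\prod_{j\in J_i}\max_\mu r_{ij}(n_i,\mu)\,p_j^k(\mu), \tag{2}$$

$$\frac1{|J_i|}\sum_{j\in J_i}\big[r_{ij}(m_i,m_j)-r_{ij}(n_i,m_j)\big]>2\max_l\big(1-p_l^k(m_l)\big). \tag{3}$$

Test (2) is condition (i) of the Equivalence Theorem in [1], multiplied over the neighbours. When the compatibilities are computable, searching for an iteration that passes either test is a stopping criterion.

Fix a universal Turing machine.

**Stopping Theorem.** *Let $s\in\mathbb R$ and $1\le t\le\infty$.*

*(a) For the max-product rule, test (2) is sound and complete for every process.*

*(b) For every other rule there is a process that has no sound, almost complete criterion. One of its nodes has the single label 0, and the rest have labels 0 and 1. From each input $w$ of the machine one can compute a nonempty open box of initial labelings, with rational corners and with 0 maximal everywhere, such that every run from the box is decisive, and:*

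- *if the machine does not halt on $w$, label 0 stays maximal everywhere and is the limit;*
- *if it halts, the limit has label 1 at two designated nodes.*

*(c) If $s\ne0$ and $(s,t)\ne(1,1)$, the compatibilities in (b) can be taken symmetric. If $s=0$ and $t<\infty$, they can be taken symmetric provided the boxes are confined to a subspace in which paired nodes start alike. In that case we conclude only that no sound criterion is complete.*

*(d) For the sum rule with symmetric compatibilities, test (3) is sound and almost complete.*

Thus, for the processes in (b), equivalence with local maxima selection is undecidable even when convergence is promised. Their compatibilities can be taken algebraic when $s$ is rational and $t$ is rational or infinite.

Two questions about symmetric compatibilities are not settled here. We do not know whether the sum rule always has a fully complete criterion, or whether the rules $(0,t)$ with $t<\infty$ always have an almost complete one.

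*Proof of (a).* Divide (2) by $\prod_j p_j^k(m_j)$. The left side becomes constant, and the right side becomes a nondecreasing function of the ratios $p_j(\mu)/p_j(m_j)$. Before division, the left side is at most $Q_i(m_i)^{|J_i|}$ and the right side equals $Q_i(n_i)^{|J_i|}$. Hence (2) persists once it holds, and every ratio $p_i(n_i)/p_i(m_i)$ falls geometrically.

Conversely, suppose that the run converges to $(m_i)$. Since the compatibilities are positive, every maximum in (1) is eventually attained at $\mu=m_j$. From then on, $p_i(n_i)/p_i(m_i)$ is multiplied at each iteration by the constant
$$\prod_j\big(r_{ij}(n_i,m_j)/r_{ij}(m_i,m_j)\big)^{1/|J_i|}.$$
This constant must be less than 1, which is (2). ∎

The boxes in (b) exclude a criterion for the following reason. An almost complete criterion halts at some point of the box with irrational coordinates. It has then read finitely many digits, so it also halts at nearby rational points. Running it in parallel on all rational points of the box, we obtain an answer, and by soundness that answer decides whether the machine halts. For a complete criterion, one rational point suffices.

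Sections 4–6 construct the boxes, and Sec. 7 proves (d).

## 4. A MACHINE MADE OF BINS

We first turn the machine into a motion with piecewise constant velocity. Computing with such motions is an idea of [8], and keeping a history to make a computation reversible is an idea of [9].

Keep the tape on two stacks of bits, with end markers, so that an empty stack is never popped. Write the program as a flow chart with three kinds of instruction:

- A POP has one entrance and two exits. It removes the top bit of a stack and leaves by the exit with that number.
- A PUSH has two entrances and one exit. It pushes the number of the entrance used.
- The single HALT has one entrance.

A *wire* joins each exit to an entrance of a different instruction, and no two wires share an entrance. This can be arranged by inserting PUSH instructions on a third stack, which is never popped. The program starts at the exit of a PUSH that no wire enters.

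Fix $\gamma\in(0,1]$ and an even $N\ge\max(6,2/\gamma)$. Add unused stacks to make $N/2$ in all. A *port* is a list of $N$ *bins*, one pair for each stack. Put
$$L_0(x_0,x_1)=(x_0+x_1,x_1),\qquad L_1(x_0,x_1)=(x_0,x_0+x_1).$$
A stack $\sigma=\sigma_1\dots\sigma_l$, written top first, is represented by bin contents $L_\sigma\xi=L_{\sigma_1}\cdots L_{\sigma_l}\xi$, where $\xi$ is a positive pair. Both entries are at least $\min\xi$. If $l>0$, entry number $\sigma_1$ exceeds the other by at least $\min\xi$. In the maximum norm, $\|L_\sigma^{\pm1}\|\le2^l$.

A *cell* $b$ is a set of bins with a velocity $v_b$, which is a vector indexed by all the bins. Write $e_g$ for the unit vector at bin $g$. The cells are as follows.

(i) Each POP or PUSH is a cell with $N+1$ bins of its own. Three of them, $g_0,g_1,g$, serve its stack, and the others belong to all of its ports. A POP has entrance pair $(g_0,g_1)$, exit pairs $(g_0,g)$ and $(g,g_1)$ numbered 0 and 1, and velocity $e_g-e_{g_0}-e_{g_1}$. For a PUSH, exchange entrances with exits and negate the velocity.

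(ii) For each wire, list its initial port, then $N$ new bins, then its final port. Each of the $2N$ runs of $N+1$ consecutive bins is a cell, with velocity $2e_{\rm last}-e_{\rm first}$.

(iii) The HALT is a cell $h$ consisting of its own entrance port and one more bin $g$. A last cell $h'$ consists of one new bin $g'$. Their velocities are $v_h=100e_g+200e_{g'}$ and $v_{h'}=200e_g+100e_{g'}$.

Let $\mathcal C$ be the set of cells, and $W=\mathcal C\setminus\{h,h'\}$. For a vector $y$ and a cell $a$, write $y(a)=\sum_{g\in a}y_g$.

A *door* is a run of $N$ consecutive bins in the list of a wire. Every door lies in exactly two cells. Indeed, a door containing a new bin lies in two cells of its wire and no others. A wired port lies only in its instruction and in the end cell of its wire, because the ports of an instruction are distinct sets. If a door leads from cell $a$ to cell $b$, then

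$$v_a(b)-v_a(a)=1,\qquad K_b:=v_b(b)-v_b(a)\ge1, \tag{4}$$

and $K_b=2$ when $b$ belongs to a wire.

In the *ideal motion*, a vector supported on a door moves with the velocity of the next cell until a bin empties. It is then supported on the next door. A wire multiplies all contents by 4, a PUSH applies $L_0$ or $L_1$, and a POP undoes the last such map. So the ideal motion executes the program.

Finally, for $D\in\{0,3\}$, define

$$B_{ab}=v_b(a)-v_b(b)-D\cdot 1_{b\in W}. \tag{5}$$

The columns $b\in W$ have entries in $[-2-D,\,2-D]$. The other entries are $B_{hh'}=B_{h'h}=100$, $B_{hh}=B_{h'h'}=0$, and $B_{ah}=B_{ah'}=-100$ for $a\in W$.

## 5. COMPUTATION AMONG THE NON-MAXIMAL LABELS

Each cell $a$ will become a node, with odds $\omega_a=p_a(1)/p_a(0)$. Write $|z|=\sum_a z_a$.

**Simulation Lemma.** *Suppose that, for some constants $\alpha,\tau>0$, the numbers $z_a=\alpha\omega_a^\tau$ evolve by*

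$$\log\frac{z_a^{k+1}}{z_a^k}=\psi_a(z^k)\sum_{b\in\mathcal C}f_{ab}(z_b^k), \tag{6}$$

*where*

*(i) $\psi_a$ lies between two positive constants, and $\psi_a(z)=1+O(|z|^\gamma)$ near 0;*

*(ii) $f_{ab}$ is finite and continuous on $[0,\infty]$, and $f_{ab}(x)=B_{ab}x+O(x^{1+\gamma})$ near 0;*

*(iii) for $b\in\{h,h'\}$, $f_{ab}$ has the sign of $B_{ab}$ throughout $(0,\infty]$, and vanishes if $B_{ab}=0$.*

*Then from each input one can compute a nonempty open rational box in $(0,1)^{\mathcal C}$ such that, for every $\omega^0$ in it:*

*(a) if the machine does not halt, all $\omega_a^k$ remain below 1 and tend to 0;*

*(b) if it halts, $\omega_h^k$ and $\omega_{h'}^k$ tend to infinity, and the rest tend to 0.*

*Proof.* Constants may depend on the system (6), but not on the input or the iteration. Near 0, the right side of (6) is $(Bz)_a+O(|z|^{1+\gamma})$.

**Step 1: the effect of halting.** Put $P=z_h+z_{h'}$ and $S=|z|-P$. We claim that there is an $\varepsilon>0$ such that the limits in (b) hold if, at some iteration, $|z|\le\varepsilon$ and $S\le9P$.

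Choose $\eta$ so that the error term above is at most $|z|/10$ when $|z|\le\eta$. While $|z|\le\eta$ and $S\le9P$, the increments satisfy
$$\Delta\log z_a\le-81P\quad(a\in W),\qquad \Delta\log z_h\ge100z_{h'}-46P,$$
and likewise with $h,h'$ exchanged. So $S$ decreases, $S\le9P$ persists, and $\log(z_hz_{h'})$ grows by at least $8P\ge16\sqrt{z_hz_{h'}}$. Eventually, then, $|z|>\eta$. Taking $\varepsilon\le\eta/2$, we have $S\le\varepsilon$ and $P\ge\eta/2$ at that iteration.

By (i)–(iii), there are $c,C>0$ such that, whenever $P\ge\eta/4$,
$$\Delta\log z_a\le-c+CS\quad(a\in W),\qquad \Delta\log z_h,\ \Delta\log z_{h'}\ge-CS .$$
For small $\varepsilon$, induction shows that $S$ falls geometrically and that $\log P$ loses less than $\log2$ in total. Both $z_h$ and $z_{h'}$ stay bounded away from 0, so by (iii) each drives the other to infinity. This proves the claim.

**Step 2: coordinates.** Let $\ell$ be the total initial length of the stacks. Let $\hat y$ be the integer vector supported on the starting door, with pairs $L_\sigma(1,1)$. The box is
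$$1<\omega_a^0\,2^{M'-M\hat y(a)}<1+\zeta .$$
Here $\zeta>0$ is a fixed rational with $\tau\log(1+\zeta)\le\frac12$, and the integers $M,M'$ are chosen in Steps 4 and 5. Put
$$\Theta=\tau M\log2,\qquad y^0=\Theta\hat y,\qquad y^{k+1}=y^k+\sum_b z_b^kv_b .$$

Call iteration $k$ *quiet* if $\sum_{l\le k}|z^l|^{1+\gamma}\le\delta$, where $\delta$ is a small constant with $\sqrt\delta<\min(1,\alpha,\varepsilon)$. At a quiet iteration $|z^k|\le\sqrt\delta$. Moreover, by (5),
$$\log z_a^k=y^k(a)-\theta_k+E_a^k,$$
where $\theta_k$ does not depend on $a$ and $|E_a^k|\le\frac12+O(\delta)\le1$. Hence

$$z_a/z_b\le e^{\,2+y(a)-y(b)}\qquad\text{for all }a,b. \tag{7}$$

The estimates of Steps 3 and 4 hold for as long as the iterations are quiet. Step 5 shows that they remain quiet.

**Step 3: crossing one cell.** Let door $F$ lead from $a$ to $b$, and door $F^+$ from $b$ to $c$. Suppose that at some iteration $y(b)\ge y(a)$, and $|y_g|\le\rho$ for all $g\notin F$. Let $x$ be the restriction of $y$ to $F$. Suppose that the ideal motion takes $x$ to $x^+=x+Tv_b$ on $F^+$, and that all entries of $x$ and $x^+$ on their doors lie in $[H,H^2]$. Assume that $H$ is at least a large constant times $\rho+1$.

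We claim that eventually $y(c)\ge y(b)$, and that at the first such iteration

$$y=x^++O(\rho+1)\ \text{ on }F^+,\qquad |y_g|\le\rho+O(1)\ \text{ off }F^+. \tag{8}$$

Let $Y$ be the sum of $z_b$ over the iterations since the crossing began, and let $Z$ be the corresponding sum over all other cells. Suppose inductively that $Z\le51$ and $y(c)<y(b)$ have held so far.

Let $g$ be the bin of $b\setminus c$, and $g^+$ the bin of $c\setminus b$. Then
$$y(b)-y(c)=y_g-y_{g^+},\qquad y_g=T-Y+O(1),\qquad |y_{g^+}|\le\rho+O(1).$$
So $Y\le T+\rho+O(1)$, and $y$ lies within $O(\rho+1)$ of the point $x+\min(Y,T)v_b$ on the ideal segment.

That segment is nonnegative and supported on $b$. On its first half, every bin of $F$ holds at least $H/2$, and only $a$ and $b$ contain $F$. The same is true of $F^+$, $b$ and $c$ on the second half. By (7),

$$z_{a'}\le e^{-H/3}z_b\quad\text{for}\quad
\begin{cases}a'\ne a,b&\text{if }Y\le T/2+1,\\ a'\ne b,c&\text{if }Y\ge T/2.\end{cases} \tag{9}$$

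These negligible terms contribute $O(H^2e^{-H/3})\le1$ to $Z$.

While $Y\le T/2$, (4) and (9) show that $y(b)-y(a)$ rises by at least $z_b/2$ per iteration. It is therefore at least $Y/2$. By (7), and since $\Delta Y\le1$, the contribution of $a$ to $Z$ in this part is at most
$$\sum e^{2-Y/2}\Delta Y\le2e^{5/2}<25.$$
While $Y>T/2$, the positive quantity $y(b)-y(c)$ falls by at least $z_b/2$ per iteration. Summing backward from the current iteration, the contribution of $c$ is at most $e^2\big(1+\int_0^\infty e^{-u/2}du\big)<25$. Thus $Z\le51$ at the next iteration too.

Since $|z^{k+1}|\ge|z^k|e^{-C|z^k|}$, the series $\sum|z^k|$ diverges, so the crossing ends. At its end, $y_g-y_{g^+}=O(1)$. Hence $Y=T+O(\rho+1)$, and (8) follows.

**Step 4: the stacks.** Let *round* $n$, for $n=0,1,\dots$, consist of the next wire and the instruction that follows it. It has at most $2N+1$ crossings. We claim that, at the start of round $n$, we have $\rho=O(n)$, and that the pair for each stack $\sigma$ is
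$$\Theta4^nL_\sigma\xi,\qquad \|\xi-(1,1)\|_\infty\le\tfrac12 .$$

Choose $M$ to be a large fixed multiple of $2^\ell$, and put $H_n=\Theta4^{n-1}$. Given the claim for round $n$, the contents at its successive doors differ from the ideal ones by $O(n+1)$. They therefore lie in
$$[H_n,\ 2^{\ell+n+6}H_n]\subset[H_n,H_n^2],$$
and a POP takes the correct exit. So Step 3 applies to each crossing in turn.

The ideal motion leaves $\xi$ unchanged. The errors change it by
$$O\big((n+1)2^{\ell+n}/(\Theta4^n)\big).$$
By the choice of $M$, these changes sum over all $n$ to at most $\frac12$. This proves the claim, and so the run follows the program.

**Step 5: the certainties decay.** Call $F$ the *current door* while $Y\le T/2$, and $F^+$ afterwards. If the current door leads from $a$ to $b$, put
$$V=z_a+K_bz_b .$$
By (9), $|z|\le2V$. By (4) and (5), $B_{aa}\le0$, $B_{bb}\le0$ and $B_{ab}+K_bB_{ba}\le0$. Therefore one iteration multiplies $V$ by at most $1+O(|z|^{1+\gamma}+\nu)$, where $\nu$ is the sum of the negligible terms in (9).

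When the current door changes in the middle of cell $b$, the new value of $V$ is
$$z_b+K_cz_c\le\big(1+O(e^{-H_n/3})\big)\,V/K_b .$$
The product of all these error factors is bounded, by quietness and because $\sum_nH_n^2e^{-H_n/3}=O(1)$. Each wire has $2N$ cells with $K_b=2$. Hence, throughout round $n$,
$$|z|=O(|z^0|\,4^{-Nn}).$$

By Steps 3 and 4, the sum of $|z|$ over round $n$ is $O(2^\ell\Theta8^n)$. Since $N\gamma\ge2$,
$$\sum_k|z^k|^{1+\gamma}=O\Big(2^\ell\Theta|z^0|^\gamma\sum_n8^n16^{-n}\Big)=O\big(2^\ell\Theta|z^0|^\gamma\big).$$
Choose $M'$ so large that this bound is below $\delta/2$, and that the next term, which is $O(|z^0|^{1+\gamma})$, is also below $\delta/2$. Only finitely many constants are involved, so $M'$ is computable from the input. By induction, every iteration is quiet until the door of $h$ is reached, including the iteration of arrival.

If the machine does not halt, all iterations are quiet, which gives (a). If it halts, the last crossing ends with $y(h)\ge y(b)$. Then (7) and (9) give $S\le1.1z_b\le1.1e^2z_h<9P$, and Step 1 gives (b). ∎

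## 6. CHOOSING THE COMPATIBILITIES

We now prove parts (b) and (c) of the theorem. Except in Case 4, take $D=0$ and the complete graph on $\mathcal C$, with labels 0 and 1. Write $p_b=p_b(1)$, and always take $r_{ab}(0,0)=1$. The evidence that $b$ sends to label $\lambda$ at $a$ is $X_\lambda(p_b)$, where
$$X_\lambda(p)=\big\|\big(r_{ab}(\lambda,0)(1-p),\ r_{ab}(\lambda,1)p\big)\big\|_t .$$
Let $G_{ab}(p)$ be $\phi(X_1)-\phi(X_0)$ minus its value at $p=0$. Put $G_{ab}=0$ where there is no edge.

Join every node to one further node, which has a single label. Give this label the same compatibility $c_0$ with every label 0. Choose its compatibility with label 1 at $a$ so that $Q_a(1)=Q_a(0)$ when all $p_b=0$. This is possible if $c_0^s$ is large, and always if $s=0$. Make these edges symmetric. The common support $q$ does not depend on $a$.

With $d$ the degree of $a$, the mean value theorem gives
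$$\log\frac{Q_a(1)}{Q_a(0)}=\frac{\psi_a}{dq^s}\sum_bG_{ab}(p_b),$$
where $\psi_a$ lies between positive constants and equals $1+O(\max_bp_b)$. The Simulation Lemma will therefore apply, with $\alpha=\tau\beta/(dq^s)$, once we arrange that

$$G_{ab}(p)=\beta B_{ab}\,p^\tau+O\big(p^{\tau(1+\gamma)}\big),\qquad \beta>0,\quad\gamma\le1/\tau, \tag{10}$$

and that $G_{ab}$ has the sign of $B_{ab}$ on $(0,1]$ for $b\in\{h,h'\}$. In each case, $\gamma$ depends only on the rule, so it can be fixed before $B$ is built.

**Case 1: $t<\infty$, without symmetry.** Take $\tau=t$, $\gamma=1/t$, and $\beta$ small. Let $r_{ab}(1,1)^t=1+t\beta B_{ab}$, and let the other entries be 1. Then $X_1^t-X_0^t=t\beta B_{ab}p^t$, which gives both requirements.

**Case 2: $s\ne0$ and $t>1$, with symmetry.** Take $\tau=1$ and $\gamma=\min(1,t-1)$. Use the symmetric table

$$r_{ab}(1,0)=u_{ab},\qquad r_{ab}(0,1)=u_{ba},\qquad r_{ab}(1,1)=\kappa\,u_{ab}u_{ba}, \tag{11}$$

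with $u_{ab}^s=1-\beta B_{ab}$. Take $\kappa=2$ on the edge $hh'$ and $\kappa=\frac12$ on all other edges. Then
$$G_{ab}=u_{ab}^s\big[\phi(X_1/u_{ab})-\phi(X_0)\big]+\beta B_{ab}\big[\phi(1)-\phi(X_0)\big].$$
The first bracket is $O(p^t)$, and vanishes near 0 if $t=\infty$. The second is $p+O(p^{1+\gamma})$. This gives (10).

For $b\in\{h,h'\}$, $B_{ab}$ has the sign of $\kappa-1$, and the first bracket has that sign or is zero. For small $\beta$ we have $X_0(0.9)<1$, so by convexity the second bracket is positive on $(0,0.9]$. On $[0.9,1]$, the first bracket is bounded away from zero uniformly in small $\beta$, while the second term is $O(\beta)$. The sign requirement follows.

**Case 3: $s\ne0,1$ and $t=1$, with symmetry.** Take $\tau=\gamma=1$. On the edge $hh'$ use the table of Case 1, which is symmetric there. On any other edge, write $u=r_{ab}(1,0)$, $u'=r_{ab}(0,1)$ and $c=r_{ab}(1,1)$. Then
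$$G_{ab}'(p)=(c-u)X_1^{s-1}-(u'-1)X_0^{s-1},$$
and $G_{ba}$ is obtained by exchanging $u$ and $u'$.

Choose a rational $u_0$ near 1 with $(u_0-1)s(1-s)<0$. Consider the base point
$$u=u'=u_0,\qquad c=u_0+(u_0-1)u_0^{1-s}>0 .$$
There, $G'_{ab}(0)=G'_{ba}(0)=0$. The Jacobian determinant of these two quantities with respect to $(u,c)$ is
$$u_0^{s-2}\big(1+s(u_0-1)-u_0^s\big).$$
It is nonzero, because $x^s$ is strictly convex or strictly concave. For small $\beta$, the inverse function theorem therefore gives nearby parameters with $G'_{ab}(0)=\beta B_{ab}$ and $G'_{ba}(0)=\beta B_{ba}$. This is (10).

At the base point,
$$G'_{ab}(1)=(u_0-1)u_0^{s-1}\big[(c/u_0^2)^{s-1}-1\big].$$
Since $c-u_0^2=u_0(u_0-1)(u_0^{-s}-1)$ has the sign of $-s$, this derivative is negative, and it remains so nearby. Also $G'_{ab}/X_0^{s-1}$ is monotone in $p$, because $X_1/X_0$ is a ratio of affine functions. So $B_{ab}<0$ implies $G'_{ab}<0$ on all of $[0,1]$, which gives the sign requirement.

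**Case 4: $s=0$ and $t<\infty$, with symmetry.** Take $\tau=t$, $\gamma=1/t$ and $D=3$. Now $B_{ab}$ and $B_{ba}$ always have the same sign. Use the complete bipartite graph on two copies of $\mathcal C$, and give the edge from either copy of $a$ to the opposite copy of $b$ the table (11).

Where $B_{ab}=0$, take $\kappa=u_{ab}=1$. Elsewhere take $\kappa^t=2$ or $\frac12$ according as $B_{ab}$ is positive or negative, and $u_{ba}^t=B_{ab}/(\kappa^t-1)$. With $\omega=p/(1-p)$,
$$G_{ab}=\frac1t\log\frac{1+\kappa^tu_{ba}^t\omega^t}{1+u_{ba}^t\omega^t}.$$
Both requirements hold, with $\beta=1/t$. Copies that start alike remain alike, so the lemma applies on that subspace.

Cases 1 and 2 cover every rule except $(0,\infty)$, which proves (b). Cases 2–4 prove (c). ∎

## 7. THE SUM RULE WITH SYMMETRIC COMPATIBILITIES

It remains to prove (d). Each $Q_i(\lambda)$ differs from its value at the unambiguous labeling $m=(m_i)$ by at most $\max_l(1-p_l(m_l))$. So under (3), all ratios $p_i(n_i)/p_i(m_i)$ fall geometrically and (3) persists. The test is therefore sound.

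Now fix $m$. Put
$$q_i=|J_i|Q_i,\qquad \bar q_i=\sum_\lambda p_i(\lambda)q_i(\lambda),\qquad A=\tfrac12\sum_i\bar q_i .$$
Use the coordinates $x_a=p_i(\lambda)$, where $a=(i,\lambda)$ and $\lambda\ne m_i$. Then $A$ is quadratic in $x$, and by symmetry its gradient is $g_a=q_i(\lambda)-q_i(m_i)$.

If some $g_a(0)>0$, no run converges to $m$. If all $g_a(0)<0$, every run converging to $m$ eventually passes (3). So suppose that all $g_a(0)\le0$ and that some coordinate is *tied*, meaning $g_a(0)=0$. We must show that the runs converging to $m$ form a null set.

The argument combines the growth of $A$ [4, 10], a convergence rate of the kind known for the selection equation [11], and a discrete form of the conservation of volume in replicator dynamics [12].

**The rate.** For successive labelings $p,p'$ near $m$, apply Jensen's inequality to the monomials of $A$ in $p$. This gives
$$\log\frac{A(p')}{A(p)}\ge\frac1{A(p)}\sum_i\bar q_i\,\mathrm{KL}(p_i'\,\|\,p_i)\ge c\,\big\|\sqrt{p'}-\sqrt p\,\big\|_2^2\ge c'\sum_ax_ag_a^2 . \tag{12}$$
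The last inequality holds because the squared distance at node $i$ is comparable to the variance of $q_i$ under $p_i$.

Write $\delta^3=\sum_ax_ag_a^2$ and $I=\{a:x_a\le\delta\}$. For $a\in I$ we have $x_a|g_a|\le\delta^2$. For $a\notin I$ we have $|g_a|\le\delta$, so near $m$ such an $a$ is tied and $g_a$ is a linear form. Hence $x$ lies within $O(\delta)$ of a point $\bar x$ of the linear subspace
$$\{x_a=0\text{ for }a\in I,\quad g_a=0\text{ for }a\notin I\}.$$
It follows that
$$A(\bar x)-A(0)=\tfrac12\bar x\cdot\big(g(0)+g(\bar x)\big)=0,$$
$$A(x)-A(\bar x)=g(x)\cdot(x-\bar x)+O(\delta^2)=O(\delta^2).$$

Along a run converging to $m$, the gap $\Gamma_k=A(0)-A(x^k)\ge0$ therefore eventually satisfies $\Gamma_k-\Gamma_{k+1}\ge c\,\Gamma_k^{3/2}$. Thus $\Gamma_k=O(k^{-2})$. By (12) and the Cauchy–Schwarz inequality, $\sqrt p$ moves by $O(k^{-1/2})$ between iterations $k$ and $2k$. Summing over such intervals gives $|x^k|=O(1/k)$. The untied coordinates decay exponentially.

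**The volume.** Put $z_a=p_i(\lambda)/p_i(m_i)$ and $u_a=\log z_a$. The iteration is the analytic map
$$T(u)=u+\Psi(z),\qquad \Psi_a=\log\big(q_i(\lambda)/q_i(m_i)\big).$$
Since the network has no loops, $\Psi_a$ does not depend on $z_a$. So $DT-\mathrm{Id}$ has zero diagonal and entries $O(|z|)$, and
$$\det DT=1+O(|z|^2).$$
In particular, the analytic function $\det DT$ is not identically zero, so $T$ sends sets of positive measure to sets of positive measure.

Suppose that the runs converging to $m$ have positive measure. Then there are constants $C,c>0$ with the following property. For every $k_0\ge1$ there is a compact set $U$ of values $u^{k_0}$, of positive measure, whose runs satisfy, for all $k\ge k_0$,
$$|z^k|\le C/k,\qquad z_a^k\le Ce^{-ck}\ \text{ for untied }a.$$

The map $\Psi$ is Lipschitz near 0, and $|z_a-z_a'|\le(z_a+z_a')|u_a-u_a'|$. For large $k_0$, therefore, $T$ is injective on each image of $U$. Since $\sum k^{-2}$ converges, the sets
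$$V_k=T^{k-k_0}(U)-k\Psi(0)$$
have volumes bounded below by a positive constant. Each $V_k$ lies within $O(\log k)$ of the origin.

We claim that $V_k$ and $V_{k+j}$ are disjoint whenever $j$ exceeds a constant $j_0$. If they meet, there are runs $u,u'$ for which $u^k$ and $u'^{\,k+j}$ have the same tied coordinates, because $\Psi_a(0)=0$ for tied $a$. Let $e_l$ be the largest difference between the tied coordinates of $u^l$ and $u'^{\,l+j}$. Then $e_k=0$, and
$$e_l\le e_{l+1}+(C'/l)\,e_l+C'e^{-cl},$$
with $C'$ independent of $k_0$. Taking $k_0\ge2C'$ and iterating backward,
$$e_{k_0}=O\Big(\sum_l l^{2C'}e^{-cl}\Big)=O(1),$$
uniformly in $k$ and $j$. But $u^{k_0}$ lies in the compact set $U$, while every coordinate of $u'^{\,k_0+j}$ is at most $\log(C/j)$. So $j$ is bounded, as claimed.

The sets $V_k$ with $k\le K$ thus include about $K/(j_0+1)$ disjoint ones. Their volumes are bounded below, and they all lie in a ball of radius $O(\log K)$. This is impossible for large $K$. Since there are finitely many labelings $m$, part (d) follows. ∎
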